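# Optimal Distributed Control of Chain Structures: Dependent Disturbances and an Order-Sharp Cost Bound for Input Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic state feedback for a chain of $M$ subsystems, each of which observes only itself and its predecessors. Under stabilizability and detectability assumptions, we give the optimal controller for zero-mean, finite-variance disturbances that are i.i.d. in time and arbitrarily dependent across subsystems. It is nonlinear in general.

Our main result compares its cost with the centralized optimum. Suppose that the disturbances enter through nonredundant inputs. Suppose also that either the coupling is between nearest neighbours, with local actuators and input weights, or no mode is exponentially unstable. Then the cost ratio is $O(\kappa\min\{M,r^2\})$, where $r$ is the degree of the minimal polynomial of the system matrix. The condition number $\kappa$ accounts for sampling and for mismatch between the disturbance covariance and the input weight. The order $\min\{M,r^2\}$ is attained for all $M$ and $r$, with $\kappa$ arbitrarily close to one.

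## I. INTRODUCTION

In a vehicle platoon, information travels most easily from front to rear. This raises two questions: what is the best controller under that restriction, and how much does the restriction cost in a long platoon?

Khorsand, Alam and Gattami [1] answered the first question for two and three vehicles with independent Gaussian disturbances, by splitting the state into orthogonal conditional estimates. For the second, they reported a simulation in which the cost was close to the centralized optimum.

For independent Gaussian disturbances, the synthesis problem is solved on general graphs, and hence for every chain length, by Shah and Parrilo [2], Swigart and Lall [3], and Lamperski and Lessard [4]. Lessard and Lall [5] treat output feedback and correlated Gaussian noise for two players. Tanaka and Parrilo [6] extend this to chains under a solvability assumption. Afshari and Mahajan [7] allow non-Gaussian, mutually independent noises on a star.

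Less is known about the second question. The papers [5], [6] express the excess over the centralized cost through the Riccati solutions of a given plant. Shin et al. [8] prove near-optimality when agents observe large neighbourhoods in all directions, under uniform stabilizability and detectability. These results do not determine the worst-case cost ratio for one-way information.

This paper strengthens the main theorem of [1] in both its hypotheses and its conclusion.

- Theorem 1 allows any chain length and any zero-mean, finite-variance joint law of the subsystem disturbances. Its proof is a short extension of the decomposition in [1].
- Theorem 2 is the main contribution. For input disturbances, bounded $\kappa$, and either of the two plant classes in the abstract, the worst-case ratio of optimal to centralized cost is $\Theta(\min\{M,r^2\})$. The subsystems may be physically coupled, and the state weight may couple all of them. We know of no earlier published bound of this kind.

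Section II states the problem. Section III derives the controller, and Section IV bounds its cost. Section V applies the bound to platoons. The central analytic lemma is proved in the Appendix.

**Notation.** For a block matrix $A$, the submatrix formed by block rows and columns $j,\dots,M$ is $A_{[j]}$, and $[A]_{11}$ is the leading block. We write $x_{1:j}(0:t)$ for the first $j$ blocks of $x$ up to time $t$. The symbol $[0;v]$ denotes $v$ padded with leading zeros.

Sequences are identified with power series in $z$, and $\mathcal H_2$ is the space of square-summable ones, with norm $\|\cdot\|$. The mean over the unit circle is $\oint$, and the supremum there is $\|\cdot\|_\infty$. For $H\succeq0$ and square $A$, put
$$\ell(H)=\log\det(I+H),\qquad \mathcal E(A)=\sum_i\log\max\{1,|\lambda_i(A)|\}.$$
The function $\ell$ is monotone and subadditive, and $\ell(sH)\le\max\{1,s\}\,\ell(H)$ for $s\ge0$.

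## II. SYSTEM MODEL AND PROBLEM STATEMENT

### A. System Model

The chain consists of $M$ subsystems, called vehicles:
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0. \tag{1}$$
The matrices $A$ and $B$ are block lower triangular. The vectors $w(t)$ are i.i.d., with zero mean and finite covariance $W$. Their blocks need not be independent or Gaussian.

### B. Performance Criteria

For $Q\succeq0$ and $R\succ0$, the cost is
$$J=\limsup_{N\to\infty}\frac1N\,\mathbf E\sum_{t=0}^{N-1}\big(x^T(t)Qx(t)+u^T(t)Ru(t)\big).$$

### C. Problem Formulation

A controller is *admissible* if each $u_i(t)$ is a measurable, square-integrable function of $x_{1:i}(0:t)$. Let $J^*$ be the infimum of $J$ over admissible controllers. Let $J_c$ be the infimum when every vehicle observes $x(0:t)$. We use the assumption of [1], stated for $M$ vehicles.

**Assumption 1.** For every $j$, $(A_{[j]},B_{[j]})$ is stabilizable and $(Q_{[j]},A_{[j]})$ is detectable.

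Let $X^j\succeq0$ be the stabilizing solution of
$$X^j=A_{[j]}^TX^jA_{[j]}+Q_{[j]}-(L^j)^T\Omega^jL^j,$$
where
$$\Omega^j=R_{[j]}+B_{[j]}^TX^jB_{[j]},\qquad L^j=(\Omega^j)^{-1}B_{[j]}^TX^jA_{[j]}.$$

We use the following standard facts [9]. The form $x^TX^jx$ is the least total cost of the noiseless subchain $j,\dots,M$ started at $x$. The Riccati iterates started at zero converge to $X^j$. Stabilizing solutions depend continuously on the data. Finally, $J_c=\mathbf{Tr}(X^1W)$.

## III. $M$-VEHICLE CHAIN

### A. Main Result

The difference $\mathbf E\{w|w_{1:j}\}-\mathbf E\{w|w_{1:j-1}\}$ is a function of $w_{1:j}$, and its first $j-1$ blocks vanish. For $j=1$, the second term is zero. Write this difference as $[0;\nu^j(w)]$, and let $W^j$ be the covariance of $\nu^j(w)$.

**Theorem 1.** *Under Assumption 1, the following controller, started at $\eta^j(0)=0$, is optimal among all admissible controllers:*
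$$
\begin{aligned}
u(t)&=-\sum_{j=1}^M[0;L^j\eta^j(t)],\\
\hat w(t)&=x(t+1)-\sum_{j=1}^M[0;(A_{[j]}-B_{[j]}L^j)\eta^j(t)],\\
\eta^j(t+1)&=(A_{[j]}-B_{[j]}L^j)\eta^j(t)+\nu^j(\hat w(t)).
\end{aligned}\tag{2}
$$
*The optimal cost is*
$$J^*=\sum_{j=1}^M\mathbf{Tr}(X^jW^j).$$

### B. Optimal Controller Derivation

Let $\mathcal G_j$ be the $\sigma$-field generated by $w_{1:j}(t)$ for all $t\ge0$, with $\mathcal G_0$ trivial. The operators
$$\Delta_j=\mathbf E\{\cdot|\mathcal G_j\}-\mathbf E\{\cdot|\mathcal G_{j-1}\}$$
are mutually orthogonal projections.

Fix an admissible controller. By induction on $t$, the variables $x_i(t)$ and $u_i(t)$ are functions of $w_{1:i}(0:t-1)$. Hence we may write $\Delta_jx(t)=[0;x^j(t)]$ and $\Delta_ju(t)=[0;u^j(t)]$.

Independence over time gives $\Delta_jw(t)=[0;\nu^j(w(t))]$. It also shows that $x^j(t)$ and $u^j(t)$ depend only on $w(0:t-1)$. Applying $\Delta_j$ to (1) yields
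$$x^j(t+1)=A_{[j]}x^j(t)+B_{[j]}u^j(t)+\nu^j(w(t)),$$
where the last term has zero mean and is independent of $(x^j(t),u^j(t))$.

By orthogonality, the expected stage cost of (1) is at least the sum of the expected stage costs of these $M$ systems. Completing squares bounds the $N$-step cost of system $j$ below by $\sum_{s<N}\mathbf{Tr}(X^j(s)W^j)$, where $X^j(s)$ are the Riccati iterates from zero. Therefore $J\ge\sum_j\mathbf{Tr}(X^jW^j)$.

For the controller (2), induction shows that $\eta^j(t)$ is a function of $x_{1:j}(0:t)$. Since $\sum_j[0;\nu^j(w)]=w$, it also shows that $\hat w(t)=w(t)$ and $x(t)=\sum_j[0;\eta^j(t)]$. Thus (2) is admissible. The processes $\eta^j$ are mutually uncorrelated, and the $j$th has average cost $\mathbf{Tr}(X^jW^j)$. The lower bound is attained. ∎

### C. Discussion

For independent blocks, $\nu^j(w)=(w_j,0,\dots,0)$. The cases $M=2,3$ then give the results of [1].

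For dependent blocks, (2) can outperform every linear controller by an arbitrarily large factor.

**Example 1.** Take two scalar vehicles with $A=B=I$ and, for $K\ge1$,
$$R=\operatorname{diag}(1,K),\qquad x^TQx=(x_1-x_2)^2+|x|^2/K.$$
The scalar Riccati equation of the second vehicle gives $X^2\ge\sqrt K$. When $W=I$, the feedback $u_1=x_2-x_1$, $u_2=-x_2/K$ keeps the variances of $x_2$, $x_1$ and $x_1-x_2$ at most $K$, $K+1$ and $3$. Hence $\mathbf{Tr}\,X^1\le10$.

Now let $w_1$ be standard Gaussian and $w_2=(w_1^2-1)/\sqrt2$. Then $W=I$ and $\nu^2=0$, so $J^*=\mathbf{Tr}\,X^1\le10$. The cost of a linear controller depends on the disturbance law only through $W$. It is therefore at least the optimum for independent Gaussian disturbances, which is at least $\sqrt K$.

## IV. COMPARISON WITH CENTRALIZED CONTROL

### A. Main Result

**Assumption 2 (input disturbances).** Each diagonal block $B_{ii}$ has full column rank, and for some $0<\alpha_-\le\alpha_+$,
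$$\alpha_-BR^{-1}B^T\preceq W\preceq\alpha_+BR^{-1}B^T.$$

Let $\rho$ be the least number such that $\Omega^j\preceq\rho R_{[j]}$ for all $j$, and put
$$\kappa=\rho\,\alpha_+/\alpha_- .$$
The factor $\rho$ accounts for the one sample that passes before a disturbance can be answered. Let $r$ be the degree of the minimal polynomial of $A$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, together with at least one of the following:*

*(i) $A$ is block lower bidiagonal, and $B$ and $R$ are block diagonal;*

*(ii) the spectral radius of $A$ is at most one.*

*Then the controller (2) satisfies*
$$J_c\le J^*\le\kappa\,\min\{M,\;14000\,r^2\}\,J_c. \tag{3}$$

*Conversely, for all $M,r\ge1$ and $\epsilon>0$, there is a chain with independent Gaussian disturbances that satisfies Assumptions 1 and 2, both (i) and (ii), and $\kappa\le1+\epsilon$, for which*
$$J^*\ge10^{-7}\min\{M,r^2\}\,J_c>0. \tag{4}$$

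Condition (i) is the structure of the platoon in [1], and it allows unstable modes.

The proof uses two lemmas. The first is the classical Szegő formula in Riccati form.

**Lemma 1.** *Let $R=I$, and let $X\succeq0$ be a stabilizing Riccati solution for $(A,B,Q)$, with gain $L$. Put $\Omega=I+B^TXB$ and*
$$G(z)=Q^{1/2}(I-zA)^{-1}B,\qquad \mathcal D(z)=I+zL(I-zA)^{-1}B.$$
*Then $I+G^*G=\mathcal D^*\Omega\mathcal D$ almost everywhere on the unit circle, and*
$$\log\det\Omega=\oint\ell(G^*G)+2\mathcal E(A). \tag{5}$$

*Proof.* The first identity is the return difference equality [9]. We have
$$\det\mathcal D(z)=\frac{\det(I-z(A-BL))}{\det(I-zA)},$$
so Jensen's formula gives $\oint\log|\det\mathcal D|=-\mathcal E(A)$. ∎

**Lemma 2.** *Let $G(z)=\mathcal N(z)/\prod_{i=1}^r(1-p_iz)$, where $|p_i|<1$ and $\mathcal N$ is a matrix polynomial of degree at most $r$ with $m$ columns. Let $e_1,\dots,e_m$ be the coordinate vectors. There exist $u^k\in\mathcal H_2$, supported on coordinates $k,\dots,m$, such that*
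$$\sum_{k=1}^m\Big(\|u^k\|^2+\|G(e_k-u^k)\|^2\Big)\le7000\,r^2\oint\ell(G^*G).$$

*Proof.* The proof is in the Appendix.

### B. Upper Bound Derivation

The inequality $J_c\le J^*$ is immediate.

Factor $R=C^TC$ with $C$ block lower triangular, and block diagonal in case (i). Replacing $u$ by $Cu$ preserves admissibility, the hypotheses, the matrices $X^j$, and $\kappa$. We may therefore assume $R=I$.

**Step 1: reduction to a deterministic inequality.** By Assumption 2, $B$ has a block lower triangular left inverse $B^-$. Put $\xi=B^-w$. Then $w=B\xi$ almost surely, $\operatorname{cov}\xi\preceq\alpha_+I$, and $\xi_j$ is a function of $w_{1:j}$.

In (2), replace $\nu^j(w)$ by $B_{[j]}(\xi_j,0,\dots,0)$. This gives an admissible linear controller with cost $\mathbf{Tr}(Z\operatorname{cov}\xi)$. Here $Z\succeq0$ is the Gram matrix of the weighted closed-loop impulse responses, and its diagonal blocks are $[\Omega^j-I]_{11}$.

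Since $I\preceq\Omega^j\preceq\rho I$, we have $\Omega^j-I\preceq\rho(I-(\Omega^j)^{-1})$. Therefore
$$J^*\le\alpha_+\rho\,\Gamma,\qquad \Gamma:=\sum_{j=1}^M\mathbf{Tr}\,[I-(\Omega^j)^{-1}]_{11}.$$
On the other hand,
$$J_c\ge\alpha_-\mathbf{Tr}(\Omega^1-I)\ge\alpha_-\log\det\Omega^1.$$
It remains to prove
$$\Gamma\le\min\{M,14000r^2\}\log\det\Omega^1. \tag{6}$$

**Step 2: the factor $M$.** The $j$th term of $\Gamma$ is at most $\mathbf{Tr}(I-(\Omega^j)^{-1})\le\log\det\Omega^j$. For the subchain $j,\dots,M$, the matrix $G^*G$ is a principal submatrix of that for the full chain, and $\mathcal E(A_{[j]})\le\mathcal E(A)$. Thus (5) gives
$$\det\Omega^j\le\det\Omega^1. \tag{7}$$
This proves (6) with the factor $M$.

**Step 3: removal of unstable poles.** Replace $A$ by $sA$ and let $s\uparrow1$. By continuity, it suffices to treat the case in which $A$ has no eigenvalue on the unit circle.

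Let $\mathcal R_j$ be the subspace reachable from the inputs of vehicle $j$ alone. Split the system on $\mathcal R_j$ into its stable and unstable spectral parts, and let $(A_u,B_u)$ be the unstable part. If that part is empty, put $\Theta_j=I$.

Otherwise, let $P$ be the stabilizing Riccati solution for the controllable pair $(A_u,B_u)$ with zero state weight. Denote its gain by $L_u$, and put
$$A_c=A_u-B_uL_u,\qquad \Omega_u=I+B_u^TPB_u.$$
No nonzero state of $A_u$ decays without input, so $P\succ0$. The Riccati equation reads $P=A_u^TPA_c$, so $A_c$ is similar to $A_u^{-T}$. Define
$$\Theta_j(z)=\big(I-zL_u(I-zA_c)^{-1}B_u\big)\Omega_u^{-1/2}.$$
The first factor is the inverse of the return difference. By Lemma 1, $\Theta_j$ is unitary on the circle and $\log\det\Omega_u=2\mathcal E(A_u)$. Moreover,
$$(I-zA_u)^{-1}B_u\Theta_j=(I-zA_c)^{-1}B_u\Omega_u^{-1/2}.$$

Let $\Theta=\operatorname{diag}(\Theta_j)$. The last two displays show that $G\Theta$ has the form required by Lemma 2. The numbers $p_i$ are the roots of the minimal polynomial of $A$, with each unstable root replaced by its reciprocal.

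Since $\Theta_j(0)\succ0$, we also have
$$\oint|I-\Theta_j|_F^2=2\,\mathbf{Tr}(I-\Theta_j(0))\le-2\log\det\Theta_j(0)=2\mathcal E(A|_{\mathcal R_j}),$$
where $|\cdot|_F$ is the Frobenius norm. In case (ii), the right side is zero.

In case (i), the powers $I,A,\dots,A^{r-1}$ suffice to generate $\mathcal R_j$. Hence $\mathcal R_j$ is supported on the vehicles $i$ with $j\le i<j+r$. It is an invariant subspace of the corresponding principal submatrix of $A$, so
$$\mathcal E(A|_{\mathcal R_j})\le\sum_{j\le i<j+r}\mathcal E(A_{ii}).$$
In both cases, therefore,
$$\oint|I-\Theta|_F^2\le2r\,\mathcal E(A). \tag{8}$$

**Step 4: the factor $r^2$.** Let $e_k$ be an input coordinate of vehicle $j$. Let $y\in\mathcal H_2$ be supported on vehicles $j,\dots,M$, with $Gy\in\mathcal H_2$. We identify such vectors with their last $M-j+1$ blocks.

The input $y(0)$ creates the state $B_{[j]}y(0)$, whose least remaining cost is $y(0)^*(\Omega^j-I)y(0)$. Hence
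$$
\begin{aligned}
\|e_k-y\|^2+\|Gy\|^2&\ge|e_k-y(0)|^2+y(0)^*(\Omega^j-I)y(0)\\
&\ge e_k^T\big(I-(\Omega^j)^{-1}\big)e_k .
\end{aligned}
$$

Apply Lemma 2 to $G\Theta$, and take $y=\Theta(e_k-u^k)$. This has the required support, and $e_k-y=(I-\Theta)e_k+\Theta u^k$. Summing over $k$, and using (8), unitarity of $\Theta$, and (5), gives
$$\Gamma\le4r\,\mathcal E(A)+14000r^2\oint\ell(G^*G)\le14000r^2\log\det\Omega^1 .$$
This proves (6), and hence (3). ∎

### C. Lower Bound Derivation

We construct vehicles that act on one common output, each with a longer apparent delay than its predecessor. Followers then react too late to remove most of a disturbance's cost. Vehicles with $r$ states can imitate on the order of $r^2$ such delays.

**Step 1: construction.** Fix a large integer $D$, and put
$$n=\min\{M,\lceil r^2/1400\rceil\},\qquad \lambda=\frac{60}{rD},\qquad g(t)=\lambda^r\,\frac{(t+1)\cdots(t+r-1)}{(r-1)!}.$$
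All vehicles are uncoupled copies of a controllable single-input pair $(A_0,B_0)$, where $A_0$ is the $r\times r$ Jordan block with eigenvalue one. Take $R=I$ and $w=B\xi$, with $\xi$ standard Gaussian.

Every polynomial in $t$ of degree less than $r$ has the form $c^TA_0^tB_0$. We can therefore choose $c_k$ with
$$c_k^TA_0^tB_0=g(t-t_k),\qquad t_k=(k-1)D,\qquad k\le n.$$
Put $c_k=0$ for $k>n$, and let
$$x^TQx=\Big(\sum_kc_k^Tx_k\Big)^2+\epsilon'|x|^2,\qquad \epsilon'>0.$$
Assumptions 1 and 2 and conditions (i) and (ii) hold, with $\alpha_-=\alpha_+=1$.

For $k\le n$, the transfer function from input $k$ to the common output is
$$G_k=z^{t_k}G_0+E_k,\qquad G_0=\frac{\lambda^r}{(1-z)^r},\qquad E_k=\sum_{0\le t<t_k}g(t-t_k)z^t .$$
For integers $s\ge1$, we have $|g(-s)|=\lambda^r\binom{s-1}{r-1}$. The absolute values of the coefficients of $E_k$ thus sum to
$$\lambda^r\binom{t_k}{r}\le\Big(\frac{60e}{1400}\Big)^r\le8^{-r}.$$
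For $k\ge2$, each is at most $r/t_k\le r/D$ times this sum, while $E_1=0$. As $n\le r^2$, it follows that
$$\sum_k\|E_k\|_\infty^2\le\frac1{64},\qquad \sum_k\|E_k\|^2\le\frac1{64D}. \tag{9}$$

**Step 2: the centralized cost.** By (5), as $\epsilon'\downarrow0$, the quantity $\log\det\Omega^1$ decreases to $\oint\log(1+\sum_k|G_k|^2)$. Using (9) and $2n\le4^r$, this limit is at most
$$\frac1{32D}+r\oint\log\Big(1+\frac{4\lambda^2}{|1-z|^2}\Big)\le\frac1{32D}+\pi r\lambda<\frac{189}D.$$
Here we used $|1-e^{\mathrm i\theta}|\ge2|\theta|/\pi$ for $|\theta|\le\pi$, and $\int_{\mathbb R}\log(1+a^2/\theta^2)\,d\theta=2\pi a$ for $a>0$.

Choose $D$ large and then $\epsilon'$ small. By (7),
$$\kappa\le\det\Omega^1\le e^{189/D}\le1+\epsilon,$$
and
$$J_c=\mathbf{Tr}(\Omega^1-I)\le\det\Omega^1-1\le200/D. \tag{10}$$

**Step 3: a test sequence.** Let
$$\varphi(s)=e^{-s/r}\Big(\frac{\sin\sqrt s}{\sqrt s}\Big)^3,\qquad f(t)=\varphi(t/D).$$
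Then $f(0)=1$ and $f(t)^2\le\min\{1,(D/t)^3\}$, so
$$\sum_{l\ge0}\sum_{t\ge1}f(t+lD)^2\le D\Big(1+\sum_{l\ge1}\frac{l+1}{l^3}\Big)\le4D. \tag{11}$$

Induction with integration by parts gives, for $l\ge1$,
$$\frac{d^l}{ds^l}\cos\sqrt s=\frac{(-1)^l}{2^{2l-1}(l-1)!}\int_0^1(1-y^2)^{l-1}\cos(y\sqrt s)\,dy .$$
This derivative is at most $1/l!$ in modulus for $s\ge0$.

The function $(\sin\sqrt s/\sqrt s)^3$ equals $\mathbf E\cos(Y\sqrt s)$, where $Y$ is a sum of three independent uniform variables on $[-1,1]$. Its $l$th derivative is therefore at most $9^l/l!$ in modulus. Leibniz' rule and $r^l/l!\le e^r$ give
$$|\varphi^{(r)}(s)|\le(10e/r)^re^{-s/r}.$$
Put $\nabla f(t)=f(t)-f(t+1)$. It follows that $|\nabla^rf(t)|\le(\lambda/2)^re^{-t/(rD)}$, and hence
$$\|\nabla^rf\|^2\le(\lambda/2)^{2r}(1+rD/2)\le\lambda^{2r}D. \tag{12}$$

**Step 4: the distributed cost.** By Theorem 1, $J^*=\sum_j[\Omega^j-I]_{11}$. Fix $j\le n$. The $j$th term is the optimal cost of answering a unit impulse at input $j$ with inputs $u_k\in z\mathcal H_2$, $k\ge j$. For the optimal inputs, it is at least $\|o\|^2+\|u\|^2$, where
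$$o=G_j+\sum_{k=j}^nG_ku_k.$$

Put $y=1+\sum_{k=j}^nz^{(k-j)D}u_k$. By (9),
$$\|G_0y\|\le\|o\|+\frac1{8\sqrt D}+\frac{\|u\|}8 .$$
By (11), summation by parts, and (12),
$$1-2\sqrt D\,\|u\|\le\sum_tf(t)y(t)=\lambda^{-r}\sum_t\nabla^rf(t)\,(G_0y)(t)\le\sqrt D\,\|G_0y\|.$$
Together these give $7/\sqrt D\le8\|o\|+17\|u\|$. By the Cauchy–Schwarz inequality,
$$\|o\|^2+\|u\|^2\ge\frac{49}{353D}\ge\frac1{8D}.$$
Thus $J^*\ge n/(8D)$. By (10), $J^*/J_c\ge n/1600$, which proves (4). ∎

### D. Discussion

Theorem 2 is sharp in $M$ and $r$ up to absolute constants. Those constants have not been optimized, and we do not claim that linear dependence on $\kappa$ is best possible. Some dependence on $\kappa$ is necessary: with independent standard Gaussian disturbances, Example 1 has $M=2$, $r=1$ and $J^*/J_c\ge\sqrt K/10$.

Conditions (i) and (ii) cannot both be dropped. Take $M\ge2$ scalar vehicles with
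$$B=R=W=I,\qquad Q=\epsilon I,\qquad A=2e_Mb^T,\qquad b_i=K^{M-i},$$
and independent disturbances. Then $r=2$. As $\epsilon\downarrow0$, $X^j$ tends to three times the orthogonal projection onto $(b_j,\dots,b_M)$. Hence $\kappa\to4$ and $J_c\to3$, while
$$J^*\to3\sum_j\frac{b_j^2}{b_j^2+\dots+b_M^2}.$$
The cost ratio approaches $M$ as $K\to\infty$.

## V. APPLICATION TO PLATOONS

Differences between vehicles can make $r$ grow with $M$. The next statement applies when feedback can cancel those differences at moderate cost.

**Corollary 1.** *Let $F$ be block lower triangular, with $F^TRF\preceq\vartheta^2Q$ for some $\vartheta\ge0$. Suppose that the plant with $A+BF$ in place of $A$ satisfies the hypotheses of Theorem 2, with parameters $\kappa_F$ and $r_F$. Then the original plant satisfies*
$$J^*\le14000\,(1+\vartheta)^4\kappa_Fr_F^2\,J_c.$$

*Proof.* The substitution $u=Fx+\bar u$ is a bijection on both the admissible and the centralized controllers. By the triangle inequality, the stage costs $x^TQx+u^TRu$ and $x^TQx+\bar u^TR\bar u$ are each at most $(1+\vartheta)^2$ times the other. Apply (3) to the modified plant. ∎

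The linearized platoon of [1] has gaps $d_i$, $i\ge2$, and velocities $v_i$. With uncorrelated torque disturbances $\xi_i$ of variances $\sigma_i^2>0$, it takes the form
$$
\begin{aligned}
d_i(t+1)&=d_i(t)+v_{i-1}(t)-v_i(t),\\
v_i(t+1)&=a_iv_i(t)+\delta_id_i(t)+b_i\big(u_i(t)+\xi_i(t)\big),
\end{aligned}
$$
where $b_i\ne0$ and the term $\delta_1d_1$ is absent. Take $Q\succ0$ and $R=\operatorname{diag}(R_i)$, and cancel the drag terms by
$$(Fx)_i=-\big((a_i-1)v_i+\delta_id_i\big)/b_i.$$
Then $A_F=A+BF$ satisfies $(A_F-I)^2=0$. Thus $r_F\le2$ for every length and all masses.

The input sequence $e,-2e,e$ produces the states $Be,\,(A_F-2I)Be,\,0$, and $A_F-2I$ has operator norm at most $3$. Applying this to each subchain bounds $\rho$, and gives
$$\kappa_F\le\Big(6+10\,\lambda_{\max}(Q)\max_i\frac{b_i^2}{R_i}\Big)\frac{\max_iR_i\sigma_i^2}{\min_iR_i\sigma_i^2}.$$
The cost ratio is therefore bounded over any family of platoons in which this expression and $\vartheta$ are bounded. The numerical constant is too large for design use.

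## VI. CONCLUSIONS

The Riccati equations of [1], extended to $M$ vehicles, give the optimal controller when the disturbances are non-Gaussian and dependent across the chain. For input disturbances and bounded $\kappa$, the worst-case loss from one-way information has order $\min\{M,r^2\}$ in each plant class of Theorem 2. The best constants, the exact dependence on $\kappa$, and the corresponding bound for output feedback are left open.

## APPENDIX

*Proof of Lemma 2.* We solve a static problem at each time scale and superpose the solutions with causal filters. The superposition is modelled on real interpolation [10]. The determinant argument in Step 1 is familiar from online learning [11], and the nodes in Step 5 are of the kind used by Clark [12].

On the circle, put
$$H=G^*G,\qquad U=\ell(H),\qquad \Lambda=\oint U.$$

**Step 1: the static problem.** Let $Y\succeq0$ be $m\times m$, and let $Y_k$ be its principal submatrix on coordinates $k,\dots,m$. Minimizing over vectors $v$ supported on those coordinates gives
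$$\min_v\big(|v|^2+(e_k-v)^*Y(e_k-v)\big)=1-\frac{\det(I+Y_{k+1})}{\det(I+Y_k)}\le\ell(Y_k)-\ell(Y_{k+1}). \tag{13}$$
The empty determinant is one. These $m$ minima sum to at most $\ell(Y)$.

**Step 2: the filters.** For $0\le\tau\le1$, define
$$s_i=\frac{1-p_iz}{1+\tau-p_iz},\qquad S_\tau=\prod_{i=1}^rs_i,\qquad h_\tau=\sum_{i=1}^r\frac1{1+\tau-p_iz}.$$
Since $S_0=1$ and $\partial_\tau S_\tau=-h_\tau S_\tau$,
$$1=S_1^2+\int_0^1\psi_\tau\,d\tau,\qquad \psi_\tau=2h_\tau S_\tau^2. \tag{14}$$

For $|z|=1$, put
$$q_i=\frac{p_i}{1+\tau},\qquad P_i=\frac{1-|q_i|^2}{|1-q_iz|^2},\qquad \beta_\tau=\sum_iP_i,\qquad d_i=|1-p_iz|.$$
Then
$$2\operatorname{Re}h_\tau=\frac{r+\beta_\tau}{1+\tau},\qquad |1+\tau-p_iz|^2\ge\tau^2+d_i^2. \tag{15}$$
In particular, $|s_i|\le1$.

Let $\theta_i(z)\in[0,\pi]$ be the angular distance from $z$ to $\bar p_i/|p_i|$, or to $1$ if $p_i=0$. Both $d_i$ and $|1-q_iz|$ are at least $\theta_i/\pi$.

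**Step 3: input energy.** We claim that every continuous vector function $v$ satisfies
$$\Big\|\int_0^1\psi_\tau v(\tau)\,d\tau\Big\|^2\le2r\int_0^1|v(\tau)|^2d\tau. \tag{16}$$

Let $\Pi$ be the orthogonal projection of $L^2$ of the circle onto $\mathcal H_2$. For scalar $f\in\mathcal H_2$, put $f_\tau=\Pi(\bar S_\tau^2f)$. Multiplication by $\bar h_\tau$ preserves $\mathcal H_2^\perp$, so $\partial_\tau f_\tau=-2\Pi(\bar h_\tau f_\tau)$. By (15),
$$-\partial_\tau\|f_\tau\|^2=\frac2{1+\tau}\oint(r+\beta_\tau)|f_\tau|^2 .$$

The Poisson formula gives $|f_\tau(\bar q_i)|^2\le\oint P_i|f_\tau|^2$. Consequently,
$$|\langle f,\psi_\tau\rangle|^2=\frac4{(1+\tau)^2}\Big|\sum_if_\tau(\bar q_i)\Big|^2\le-2r\,\partial_\tau\|f_\tau\|^2 .$$
Integration gives $\int_0^1|\langle f,\psi_\tau\rangle|^2d\tau\le2r\|f\|^2$. Duality, applied to each coordinate, proves (16).

**Step 4: output energy.** We claim that every continuous vector function $F_\tau(z)$ satisfies
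$$\Big\|\int_0^12h_\tau S_\tau F_\tau\,d\tau\Big\|^2\le28r^2\int_0^1\|F_\tau\|_\infty^2d\tau. \tag{17}$$

By (15), $|h_\tau S_\tau|\le\sum_id_i/(\tau^2+d_i^2)$. Put $\mu(\tau)=\|F_\tau\|_\infty$. The Cauchy–Schwarz inequality and $\int_0^\infty y^{-1/2}(1+y^2)^{-1}dy=\pi/\sqrt2$ give
$$\Big(\int_0^1\frac{d_i\,\mu}{\tau^2+d_i^2}\,d\tau\Big)^2\le\frac\pi{\sqrt2}\int_0^1\frac{\sqrt{\tau d_i}}{\tau^2+d_i^2}\,\mu^2\,d\tau .$$
Since $d_i\ge\theta_i/\pi$,
$$\oint\frac{\sqrt{\tau d_i}}{\tau^2+d_i^2}\le\oint\frac{\sqrt\tau}{(\tau^2+d_i^2)^{3/4}}\le\int_0^\infty\frac{dy}{(1+y^2)^{3/4}}\le3 .$$
As $3\pi/\sqrt2<7$, the triangle inequality over $i$ proves (17).

**Step 5: sampling.** We use the rational Bernstein inequality of [13]. It states that if $F$ is a polynomial of degree at most $r$ divided by $\prod_{i=1}^r(1-q_iz)$, with $|q_i|<1$, then
$$|F'(z)|\le|b'(z)|\,\|F\|_\infty\quad(|z|=1),\qquad b(z)=\prod_i\frac{z-\bar q_i}{1-q_iz}.$$
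The case $q_i=0$ follows by continuity. The vector case follows by pairing with unit vectors.

On the circle, the argument of $b$ increases at the rate $|b'|=\beta_\tau$. For $|\gamma|=1$, let $\mathcal Z_\tau$ be the set of $7r$ solutions of $b(z)^7=\gamma$. Every point of the circle is joined to one of these nodes by an arc on which $\int\beta_\tau\,d\theta\le\pi/7<1/2$. Hence $\|F\|_\infty\le2\max_{\mathcal Z_\tau}|F|$.

For a constant vector $y$, the function $F=S_\tau Gy$ has the required form. Thus
$$\|S_\tau Gy\|_\infty^2\le4\,y^*H_\tau y,\qquad H_\tau:=\sum_{z\in\mathcal Z_\tau}|S_\tau(z)|^2H(z). \tag{18}$$
For $\gamma$ uniform on the circle and $K>0$, subadditivity of $\ell$ and the change of variable $\gamma=b(z)^7$ give
$$\mathbf E_\gamma\,\ell(KH_\tau)\le7\oint\beta_\tau\,\ell(K|S_\tau|^2H). \tag{19}$$

**Step 6: an estimate near the poles.** Put $V_\tau=\ell(2^{-r}|S_\tau|^2H)$. We claim that, for each $i$,
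$$\int_0^1\oint P_iV_\tau\,d\tau\le63\Lambda. \tag{20}$$

Fix $|z|=1$ and $\tau>0$, and define
$$\zeta(\omega)=z\,\frac{1+\omega^2+\mathrm i\tau\omega/2}{1+\omega^2-\mathrm i\tau\omega/2}.$$
Then $\zeta(0)=z$ and
$$\zeta(e^{\mathrm i\phi})=ze^{\mathrm i\delta},\qquad \delta=2\arctan\frac{\tau}{4\cos\phi}.$$
Because $\deg\mathcal N\le r$, the function $G(\zeta(\omega))$ is a matrix polynomial divided by
$$\prod_{l=1}^r\Big((1-p_lz)(1+\omega^2)-\tfrac{\mathrm i\tau}2(1+p_lz)\,\omega\Big).$$

None of these quadratics vanishes on the unit circle. The $l$th has roots $\omega_l$ and $1/\omega_l$, with $|\omega_l|<1$, whose sum has modulus at most $\tau/d_l$. Hence $1/|\omega_l|\le1+\tau/d_l$. By (15), $|s_l(z)|^2\le2|\omega_l|^2$.

The function
$$\Phi(\omega)=G(\zeta(\omega))\prod_l\frac{\omega-\omega_l}{1-\bar\omega_l\omega}$$
is therefore analytic on the closed disc, and $\Phi(0)^*\Phi(0)\succeq2^{-r}|S_\tau(z)|^2H(z)$.

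By the Cauchy–Binet formula, $\det(I+\Phi^*\Phi)$ is a sum of squared moduli of analytic functions. Its logarithm is subharmonic. With $\phi$ uniform, the submean inequality gives
$$V_\tau(z)\le\mathbf E_\phi\,U(ze^{\mathrm i\delta}). \tag{21}$$
The shift satisfies $3\tau/8\le|\delta|\le\pi$. Also, for $y>0$,
$$\Pr\{|\delta|\ge y\}\le\Pr\{|\cos\phi|\le\tau/(2y)\}\le\tau/(2y).$$

Split the integral in (20) into two regions.

*Region $\theta_i\ge\tau/8$.* Use $V_\tau\le U$ and $P_i\le2/|1-q_iz|\le2\pi/\theta_i$. Integration over $\tau\le8\theta_i$ contributes at most $16\pi\Lambda$.

*Region $\theta_i<\tau/8$.* If $z$ lies in this region, then $z'=ze^{\mathrm i\delta}$ satisfies $\tau/4\le\theta_i(z')\le2|\delta|$. By (21) and rotation invariance,
$$\oint\mathbf 1_{\{\theta_i<\tau/8\}}V_\tau\le\oint U\,\mathbf 1_{\{\tau\le4\theta_i\}}\,\frac\tau{\theta_i}.$$
Since $P_i\le(1+|q_i|)/(1-|q_i|)\le3/\tau$, this region contributes at most $12\Lambda$.

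As $16\pi+12<63$, (20) follows.

**Step 7: summation over scales.** For fixed $z$, put $\sigma(\tau)=-\log|S_\tau(z)|^2$. By (15), $\beta_\tau/2\le\sigma'\le r+\beta_\tau$. For $K\ge1$, we obtain
$$
\begin{aligned}
\frac12\int_0^1\beta_\tau\,\ell(K|S_\tau|^2H)\,d\tau
&\le\int_{Ke^{-\sigma(1)}}^K\ell(sH)\,\frac{ds}s\\
&\le\int_{2^{-r}}^K\ell(sH)\,\frac{ds}s+\int_0^1\sigma'V_\tau\,d\tau\\
&\le(K+r)U+rU+\sum_i\int_0^1P_iV_\tau\,d\tau .
\end{aligned}
$$
In the middle line, the last integral equals the integral of $\ell(sH)/s$ over $[2^{-r}e^{-\sigma(1)},2^{-r}]$. Averaging over $z$ and using (20),
$$\int_0^1\oint\beta_\tau\,\ell(K|S_\tau|^2H)\,d\tau\le2(K+65r)\Lambda. \tag{22}$$

**Step 8: construction of the inputs.** Fix $\gamma$ and $k$. For vectors $v_*$ and $v(\tau)$ supported on coordinates $k,\dots,m$, with $v$ continuous, set
$$u^k=S_1^2v_*+\int_0^1\psi_\tau v(\tau)\,d\tau .$$
Put $y_*=e_k-v_*$ and $y(\tau)=e_k-v(\tau)$. By (14),
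$$G(e_k-u^k)=S_1^2Gy_*+\int_0^12h_\tau S_\tau\,\big(S_\tau Gy(\tau)\big)\,d\tau .$$
Therefore (16), (17) and (18) give
$$\|u^k\|^2+\|G(e_k-u^k)\|^2\le2\big(|v_*|^2+4y_*^*H_1y_*\big)+4r\int_0^1\big(|v|^2+56r\,y^*H_\tau y\big)d\tau .$$

Choose $v_*$ and $v(\tau)$ to be the minimizers in (13) for $Y=4H_1$ and $Y=56rH_\tau$, respectively. The function $v(\tau)$ is continuous because $H_\tau$ is. The sum over $k$ is then at most
$$2\,\ell(4H_1)+4r\int_0^1\ell(56rH_\tau)\,d\tau. \tag{23}$$

Now average (23) over $\gamma$. At $\tau=1$ we have $|q_i|\le1/2$, so $\beta_1\le3r$. By (19), the mean of the first term is at most $168r\Lambda$. By (19) and (22), the mean of the second is at most
$$4r\cdot7\cdot2\,(56r+65r)\Lambda=6776r^2\Lambda.$$
Some $\gamma$ therefore makes (23) at most $7000r^2\Lambda$. ∎
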